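# How Fast Can RobustSTL Be? Its High-Accuracy Trend and Seasonal Problems Are Equivalent to Separable Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast RobustSTL decomposes a time series by solving two convex problems, one for the trend and one for $m$ seasonal components. Each iteration of its solver is cheap, but the cost of reaching an accurate solution has remained unclear. We characterize this cost for algorithms whose running time is polylogarithmic in the inverse error, with the periods given as input. Under randomized nearly linear time reductions, trend extraction is equivalent to box-constrained linear programming with given separators of order $S^{1/2}$, where $S$ is the program size. For fixed $m$, seasonal decomposition is equivalent to the same problem with separators of order $S^{m/(m+1)}$. Hardness holds with fixed weights: any weights with a positive second-difference penalty for the trend, and balanced weights, such as equal positive ones, for the seasonal problem. Hence a nearly linear time trend solver would solve dense linear programs in nearly linear time. We also prove, without complexity assumptions, that the optimal trend of a length-$N$ series can amplify a data perturbation by $2^{\Theta(N)}$ in the worst case when the second-difference penalty is positive.

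**CCS CONCEPTS:** Mathematics of computing → Time series analysis; Theory of computation → Problems, reductions and completeness.

**KEYWORDS:** time series; seasonal-trend decomposition; multiple seasonality; linear programming; fine-grained complexity

## 1 INTRODUCTION

Monitoring data often combine a trend with daily, weekly and longer cycles, and they contain outliers and level shifts. Forecasting and anomaly detection benefit from separating these effects. Since the records are long, the separation should take time nearly proportional to their length.

Fast RobustSTL, due to Wen, Zhang, Li and Sun [22], was designed for this purpose. It extracts the trend by a least absolute deviations fit, and splits the seasonal part by penalized least squares. Its generalized ADMM (GADMM) costs $O(N\log N)$ per iteration, but the iteration bound is proportional to $1/\epsilon$ and depends on the solution. The two problems are very rigid: they use a few convolution filters, and each filter has a single weight. It is natural to hope that some algorithm exploits this structure and reaches high accuracy at about the cost of an FFT.

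In this paper, we show that the convolution structure does not help in the worst case. Up to logarithmic factors, each problem is exactly as hard to solve to high accuracy as the class of all box-constrained linear programs with separators of the same order. The programs are encoded in the data alone, with fixed weights and nested periods. Each additional seasonal period acts as an additional spatial dimension, so the seasonal problem approaches general sparse linear programming as $m$ grows. Table 1 lists the consequences. The same construction produces exponentially unstable trends. On these, GADMM with a data-independent step size, preconditioner and starting point can need exponentially many iterations to approach a minimizer.

**Table 1: High-accuracy complexity of the two Fast RobustSTL problems**

| Problem | Equivalent separator order | An $\tilde O(N^\gamma)$ solver would solve | Fixed weights covered |
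|---|---|---|---|
| Trend | $S^{1/2}$ | $n\times n$ programs in $\tilde O(n^{2\gamma})$ | $\lambda_1\ge0$, $\lambda_2>0$ |
| $m$ seasonal components | $S^{m/(m+1)}$ | programs with $z$ nonzeros in $\tilde O(z^{\gamma(1+1/m)})$ | balanced |

Section 2 reviews earlier work, and Section 3 constructs the reductions. Section 4 states the main theorems, Section 5 discusses their scope, and Section 6 concludes. Proofs are in the Appendix.

## 2 RELATED WORK

STL [6] estimates trend and seasonality by alternating local regressions. RobustSTL [21] handles abrupt changes with the penalties of $\ell_1$ trend filtering [15], and Fast RobustSTL [22] adds multiple seasonality. Penalized differences also underlie recent Bayesian decompositions [5]. Without its second-difference penalty, the RobustSTL trend problem is dual to a minimum-cost flow, which takes almost linear time for polynomially bounded integer inputs [4].

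Dense linear programs can be solved in essentially matrix multiplication time $n^\omega$ [7, 24]. Dong et al. [11] solve programs with separators of order $S^\alpha$ in time $\tilde O(S+S^{1/2+2\alpha})$, given an inner radius for the feasible region. Our class $\mathrm{LP}(\alpha)$ below is a version of theirs.

Several special problems are known to encode linear programming. They include two-commodity flow [14, 10], three-way transportation [9], and the local marginal polytope, even on planar graphs [20]. Kyng and Zhang [16] prove analogous results for structured linear systems. The closest result on difference operators is by Durfee et al. [12], who show that bounds on first and second differences encode linear programs when the differences follow an arbitrary acyclic graph. These reductions choose a graph, capacities or costs to match the program. Here every difference is present with a uniform weight, and only the data vary with the constraints. Our size bounds are also tight enough to give reductions in both directions.

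Some of our tools are standard. The reduction to elementary equations follows [14, 10]. The grid embedding uses separator layouts [3, 17] and hierarchical random routing [18]. The converse reduction uses ball growing [1] and a folding approximation of the square in the spirit of [2, 23]. The analysis of GADMM uses its Douglas–Rachford form [13, 19]. The new ingredients are the encodings of Sections 3.3–3.5.

## 3 PROPOSED APPROACH

### 3.1 Model Overview

Index a series by $t=0,\dots,N-1$. Write $(\nabla_Tx)_t=x_t-x_{t-T}$ and $\nabla=\nabla_1$, keeping only the differences that fit in the record. Problems (4) and (17) of [22] minimize

$$F(\tau)=\|\nabla_T\tau-g\|_1+\lambda_1\|\nabla\tau\|_1+\lambda_2\|\nabla^2\tau\|_1, \tag{1}$$

$$F(s)=\tfrac12\Big\|y-\sum_{i=1}^m s_i\Big\|_2^2+\sum_{i=1}^m\Big(\lambda_{1,i}\|\nabla s_i\|_1+\lambda_{2,i}\|\nabla^2s_i\|_1+\lambda_{3,i}\|\nabla_{T_i}^2s_i\|_1\Big). \tag{2}$$

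We call them $\mathrm{Trend}$ and $\mathrm{Season}(m)$. The input consists of periods below $N$, rational data, nonnegative rational weights, and $\epsilon\in(0,1)$. The output is an *$\epsilon$-minimizer*, a point with $F\le\min F+\epsilon$. Unless stated otherwise, $\lambda_2>0$ and all $\lambda_{1,i}>0$.

Seasonal weights are *balanced* if all $\lambda_{1,i},\lambda_{3,i}$ are positive and

$$\nu=2\lambda_{1,i}+4\lambda_{2,i}+4\lambda_{3,i}$$

does not depend on $i$. Thus an isolated spike costs the same in every component.

**Definition 3.1.** An *$\alpha$-dissection* of a matrix, of size $S\ge2$ and quality $K$, is a binary tree with $S$ leaves and depth at most $K$. Each nonzero entry occupies its own leaf, and other leaves are blank. At a node with $h$ leaves below it, at most $Kh^\alpha$ rows and columns are *split*, meaning that they have nonzeros below both children.

An instance of $\mathrm{LP}(\alpha)$ is a feasible program with integer data,

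$$\mathrm{opt}=\min\{\mathbf c^T\mathbf x:\ \mathbf A\mathbf x\le\mathbf b,\ \mathbf x\in[0,1]^n\},$$

together with $\epsilon\in(0,1)$ and an $\alpha$-dissection of $\mathbf A$. We assume that $\mathbf A$ has no zero row or column. The output is $\mathbf x\in[0,1]^n$ with $\mathbf A\mathbf x\le\mathbf b+\epsilon\mathbf 1$ and $\mathbf c^T\mathbf x\le\mathrm{opt}+\epsilon$.

The notation $\tilde O$ hides polynomial factors in $K$, the logarithm of the size, $\log(1/\epsilon)$, and the largest bit length of an input number. Constants may depend on $m$ and on weights declared fixed. Algorithms may be randomized with bounded error.

Our reduction first places a program on a grid. It then draws the grid equations with affine pieces, and finally chooses data that force a minimizer to follow the drawing.

### 3.2 Grid Embedding by Hierarchical Routing

A *grid system* of dimension $d$, side $L$ and width $W$ has $W$ variables in each cell of $\{1,\dots,L\}^d$. Its equations have two forms:

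- $x+y=z$, for variables of one cell that need not be distinct;
- $x=y$, for variables of the same or adjacent cells.

Its bounds are $x\ge0$ for every variable and $e=1$ for one variable $e$. Every cell contains a copy of $e$, equated along the grid, and each variable $x$ has a partner with $x+\bar x=e$. Hence all solutions take values in $[0,1]$. The equation $x+x=x$ forces a variable to zero.

**Lemma 3.2.** *Fix $d\ge2$. Let $\mathbf A$ have a $(1-1/d)$-dissection, and let $U$ bound the absolute entries of $\mathbf A$ and $\mathbf b$. In expected time $\tilde O(S)$ one can construct a grid system of dimension $d$, with $L^d=\tilde O(S)$ and $W=\tilde O(1)$, whose variables include $\mathbf x$. Every feasible $\mathbf x\in[0,1]^n$ extends to a solution. If an assignment violates no constraint by more than $\delta$, then its $\mathbf x$, clipped to $[0,1]^n$, violates $\mathbf A\mathbf x\le\mathbf b$ by at most $(SKU)^{O(1)}\delta$.*

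### 3.3 Equation Encoding by Affine Pieces

Consider sites $(p,r)\in\mathbb Z^2$, with *position* $p$ and *row* $r$. Put

$$Df(p,r)=f(p,r)-f(p,r-1),\qquad Bf(p,r)=f(p-1,r)-2f(p,r)+f(p+1,r).$$

A *frame* is a set of positions, drawn in two consecutive rows $2k,2k+1$. *Slot* $j$ has the *home* $\{6j+2,6j+3,6j+4\}$, and the *border* between slots $j-1$ and $j$ is position $6j$. The *home frame* is the union of the homes.

A *layout* $\Omega$ consists of a home frame followed by *steps* of three frames each. In a step, operations on disjoint sets of slots modify the first two frames as in Table 2. The third frame is the home frame. Each slot is meant to hold an affine function of $p$.

**Table 2: Operations in a layout**

| Operation | First frame | Second frame | Meaning |
|---|---|---|---|
| erase a slot | omit its home | omit its home | its new content is arbitrary |
| join at border $p$ | add $p-1,p,p+1$ | add $p-1,p,p+1$ | the two contents are equal |
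| contact at border $p$, from $X$ to $Y$ | extend the home of $X$ to $p$ | extend the home of $Y$ to $p$ | defines the gap $Y(p)-X(p)$ |

Every maximal run in a frame has even endpoints and at least three positions. Consecutive frames overlap in runs of at least three positions, except for one isolated position at each contact.

A *tie* is a pair $(p,r-1),(p,r)$ in $\Omega$, and a *beam* is a triple $(p-1,r),(p,r),(p+1,r)$ in $\Omega$. The isolated tie of a contact has $p$ and $r$ even, and its *gap* is $Df(p,r)$. Each contact is labeled a *link* or a *port*. A function $f$ on $\Omega$ is *$\delta$-valid* if $|Bf|\le\delta$ on beams, $|Df|\le\delta$ on ties other than contacts, and $Df\ge-\delta$ on links.

A *planar system* consists of equations of the two forms above on $L\times L$ cells, with real variables and no bounds.

**Lemma 3.3.** *There is an absolute integer $C\ge1$ with the following property. For a planar system of side $L$ and width $W\ge2$, one can construct in time $\tilde O(P^2)$ a layout in a square of side $P\le LW^{O(1)}$, with one port per variable, such that:*

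*(a) Every solution with entries in $[-1,1]$ gives a $0$-valid $f$ with $|f|\le C$ and zero link gaps. At the port of a variable $x$, the four sites on the border carry the values $0,0,x,x$.*

*(b) The port gaps of a $\delta$-valid function satisfy every equation up to $P^{O(1)}\delta$.*

*(c) The port of the $k$-th variable of cell $(a,b)$ lies at a border $\pi(b)$, in a step determined by $(a,k)$. This schedule and the number of steps depend only on $L$ and $W$. Steps with ports contain no other operations.*

*Inserting idle steps preserves (a) and (b).*

### 3.4 Reduction to Trend Extraction

Fix $\lambda_1\ge0$ and $\lambda_2>0$. Take a layout and a lower bound $\ell$ for each port. Write $t=p+Tr$ with $0\le p,r<T$ and $N=T^2$. Then $D=\nabla_T$, and $B$ is $\nabla^2$ up to a shift of index.

**Dual vectors.** Let $q=\lceil\lambda_1+\lambda_2+1/\lambda_2\rceil$. Translate $\Omega$ by even offsets into a square $J\times J$, at distance at least 3 from its edges. Let $\zeta(n)=(-1)^n$ within distance 1 of $J$, and $\zeta=0$ elsewhere. Let $\beta=1$ within distance 3 of $J$, decreasing to zero with slope $1/q$ on both sides. Choose $J$ and $T=P+O(q)$ so that $\beta$ is supported in $[q+2,T-q-3]$. Define

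$$\varphi(p,r)=-\tfrac14\zeta(p)\beta(r)-\tfrac{\lambda_2}2\beta(p)\zeta(r),\qquad u=B\varphi,\qquad w(p,r)=\frac{\varphi(p,r+1)-\varphi(p,r)}{\lambda_2}.$$

Then reset $u=-\lambda_1/q$ at positions $0,\dots,q-1$. Let $v$ be the average over $0\le j<q$ of the indicators of $\{t:j<t\le j+(T-1)T\}$.

**Data.** Put $H=4C$. Let $\tau^0$ start with two zeros and have $B\tau^0=0$, with three exceptions:

- $B\tau^0=Hw$ on horizontal triples that meet $\Omega$ without lying in it.
- $B\tau^0=H(N+1)$ at one site of $J\times J$ in an even row before $\Omega$.
- At one site of $J\times J$ in an odd row after $\Omega$, $B\tau^0$ takes the value that returns the slope to zero.

Set $g=D\tau^0-\xi$. Here $\xi=Hu$ on vertical pairs with exactly one site in $\Omega$, $\xi=-\ell$ at ports, and $\xi=0$ elsewhere.

**Proposition 3.4.** *For this instance, $F\ge F_0:=-\langle u,g\rangle$.*

*(a) Suppose $f$ is $0$-valid, $|f|\le C$, its link gaps vanish, and its port gaps obey their lower bounds. Then $F(\tau^0+f)=F_0$, where $f$ is extended by zero.*

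*(b) If $F(\tau)\le F_0+\delta$, then $\tau-\tau^0$ is $O(\delta)$-valid on $\Omega$, and its port gaps obey their lower bounds up to $\delta$.*

### 3.5 Reduction to Multiple Seasonal Decomposition

Problem (2) has no free offsets in its penalties, so it needs a different device. We surround the layout by an alternating background, on which balanced components can exchange small amounts at no cost. Let $m\ge2$; the case $m=1$ is treated in Appendix A.4. Take a grid system with cells $(a_0,\dots,a_m)$ and cell variables $x_1,\dots,x_W$.

**Sheets.** A *sheet of direction $i$* fixes all cell coordinates except $a_0$ and $a_i$. It carries a planar system with rows $a_0$ and columns $a_i$. In each cell, its variables are indexed by the pairs $(k,j)$ with $1\le k\le W$ and $2\le j\le m$, and by one extra index $\circ$.

- In direction 1, variable $(k,j)$ is a copy of $x_k$, and variable $\circ$ is a copy of $e$. We impose the equations inside cells and along axes 0 and 1.
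- In direction $i\ge2$, variable $(k,i)$ represents $1-x_k$, and the others are forced to zero. We impose the equations along axis $i$ on these complements.

The grid system is equivalent to the sheet equations together with the following *junction conditions*. For each cell and index, the $m$ variables from the sheets through that cell are nonnegative and sum to 1.

**Placement.** Lay out all sheets by Lemma 3.3. Replace each step without ports by $m$ steps, so that direction $i$ acts in the $i$-th of them and idles in the others. Translate by even offsets so that all coordinates lie in $[2,P-3]$, with $P$ odd. Put

$$T_i=P^i,\qquad \Lambda=3+2\sum_iT_i,\qquad N=P^{m+1}+4\Lambda.$$

Site $(p,r)$ of a sheet of direction $i$ goes to time

$$t=2\Lambda+r+\sum_{j=1}^mp_jT_j,\qquad p_i=p,\quad p_j=\pi(a_j)\ \ (j\ne i).$$

Let $\Omega$ be the union of the images. Call the interval $[2\Lambda,2\Lambda+P^{m+1})$ the *box*.

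**Data.** Put $\chi_t=(-1)^t$ and $H=4C$. Let $\sigma=mH\chi$ on the box outside $\Omega$, let $\sigma=1$ on the last two border sites of every port, and let $\sigma=0$ elsewhere.

For each filter $Q\in\{\nabla,\nabla^2,\nabla^2_{T_1},\dots,\nabla^2_{T_m}\}$, let $|Q|\in\{2,4\}$ be the sum of its absolute coefficients. Let $E_Q$ be the causal moving average on $\mathbb Z$ whose weights are those absolute coefficients divided by $|Q|$. With products by $\chi$ taken entrywise, define

$$\psi=\chi\prod_QE_Q^T\,\mathbf 1_{[\Lambda,N-1]},\qquad y=\sigma+\nu\psi.$$

**Proposition 3.5.** *Fix $m\ge1$ and balanced weights. Given a grid system of dimension $m+1$ and $\delta\in(0,1)$, one can construct in time $\tilde O(N)$ an instance of $\mathrm{Season}(m)$ with nested periods, $N\le L^{m+1}W^{O(1)}$, and tolerance $\epsilon\ge(\delta/N)^{O(1)}$. If the system is solvable, every $\epsilon$-minimizer yields, in time $\tilde O(N)$, an assignment violating no constraint by more than $\delta$.*

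## 4 COMPLEXITY AND STABILITY

### 4.1 Complexity Analysis

**Theorem 4.1.** *Fix $\gamma\ge1$ and $m\ge1$.*

*(a) For any fixed rational $\lambda_1\ge0$ and $\lambda_2>0$, the following are equivalent:*

1. *$\mathrm{Trend}$ with these weights is solvable in time $\tilde O(N^\gamma)$.*
2. *$\mathrm{Trend}$ with input weights is solvable in time $\tilde O(N^\gamma)$.*
3. *$\mathrm{LP}(1/2)$ is solvable in time $\tilde O(S^\gamma)$.*

*(b) For any fixed balanced rational weights, the following are equivalent:*

1. *$\mathrm{Season}(m)$ with these weights and nested periods is solvable in time $\tilde O(N^\gamma)$.*
2. *$\mathrm{Season}(m)$ with input weights and arbitrary periods is solvable in time $\tilde O(N^\gamma)$.*
3. *$\mathrm{LP}(m/(m+1))$ is solvable in time $\tilde O(S^\gamma)$.*

**Corollary 4.2.** *Under the conditions in (a) or in (b), every feasible box-constrained program with an $n\times n$ matrix can be solved to error $\epsilon$ in time $\tilde O(n^{2\gamma})$. Under those in (b), every such program with $z$ nonzeros can be solved in time $\tilde O(z^{\gamma(1+1/m)})$.*

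Any exponent $\gamma<\omega/2$ would therefore solve dense programs, including linear systems with bounded solutions, faster than matrix multiplication. Nearly linear seasonal solvers for all $m$ would solve sparse programs in time $\tilde O(z^{1+\eta})$ for every $\eta>0$.

### 4.2 Stability Analysis

The next theorem uses no complexity assumption. GADMM means Algorithm 1 of [22], applied to (1) in exact arithmetic. It includes standard ADMM.

**Theorem 4.3.** *Fix $\lambda_1\ge0$ and $\lambda_2>0$. There is $c>0$ such that, for infinitely many $N$, there are a period $T$, an index $t$, and inputs $g,g'$ with the following properties.*

*(a) The inputs have entries of magnitude $N^{O(1)}$, and they differ in only two entries, by at most $2^{-cN}$. Nevertheless, all minimizers $\tau$ for $g$ and $\tau'$ for $g'$ satisfy $(\nabla_T\tau')_t-(\nabla_T\tau)_t=1$.*

*(b) Run GADMM on both inputs with the same step size, stability matrix and starting point. For every $k\le2^{cN}$, at least one of the two $k$-th iterates misses the optimal value of $(\nabla_T\tau)_t$ by at least $1/4$. The same holds for the ergodic averages.*

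*Conversely, for all inputs $g,g'$ with a common period, each minimizer for $g$ is within $2^{O(N)}\|g-g'\|_\infty$ of a minimizer for $g'$ in the maximum norm. If $\lambda_2=0$, the factor $2^{O(N)}$ can be replaced by $3N$.*

## 5 DISCUSSION

Theorem 4.1 is an equivalence, so it does not by itself give a superlinear lower bound. It also says nothing against algorithms whose time is polynomial in $1/\epsilon$. Theorem 4.3 concerns distance to a minimizer, and is consistent with the objective-gap bound of [22].

All results are worst-case, and their periods grow with the record. The trend instances have $T=\sqrt N$, and the seasonal instances have $T_i\asymp N^{i/(m+1)}$. The results concern problems (1) and (2), rather than the filters that precede them in the full method. We do not prove hardness for each fixed choice of unbalanced seasonal weights.

## 6 CONCLUSIONS

At high accuracy and with input periods, the two problems of Fast RobustSTL are complete for box-constrained linear programs with given separators. The number of seasonal periods determines the separator exponent. In the trend problem, any positive second-difference weight turns a network flow problem into such a complete problem, and raises the worst-case sensitivity from at most linear to exponential. It remains to find verifiable conditions on a series that exclude these phenomena.

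## A APPENDIX

### A.1 Proof of Lemma 3.2

Put $\alpha=1-1/d$.

**Local equations.** List the nonzeros of each row and each column in leaf order, and connect consecutive ones by an edge. Each leaf has at most four edges. The *scale* of an edge is the number of leaves below the lowest common ancestor of its ends. A node with $h$ leaves is this ancestor for at most $Kh^\alpha$ edges, one for each split row or column.

Let $2^k$ be the least power of two that is at least $2US$. A column edge carries the variable of that column. A row edge carries a partial sum $\frac12+2^{-k}\sum_jA_{ij}x_j$, which lies in $[0,1]$.

At a leaf, repeated halving ($x'+x'=x$) and addition along binary digits produce $2^{-k}|A_{ij}|x_j$ with $O(k)$ variables. One more equation updates the partial sum. The constants $\frac12$ and $\frac12+2^{-k}b_i$ are produced from $e$ in the same way. A slack variable imposes each row's inequality at its last nonzero.

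**Addresses.** Give each leaf, in order, a block of consecutive addresses, and place it at the first one. The block length is the maximum of 1 and $\lceil h^{1/d}\rceil$ over the scales $h$ of its edges. A node with $h$ leaves accounts for at most $4Kh$ addresses, so there are at most $S+4K^2S$ in total.

Any interval of $h$ addresses has $O(K^2h^\alpha)$ edges with exactly one end in it:

- If such an edge has scale above $h$, its end in the interval owns a block of length at least $h^{1/d}$. There are at most $h^\alpha+1$ such leaves.
- Otherwise its common ancestor has at most $h$ leaves and lies above the first or last leaf in the interval. There are at most $2K$ such nodes, each contributing at most $Kh^\alpha$ edges.

Take $L$ a power of two with $L^d=O(K^2S)$ large enough. Map addresses to cells by interleaving binary digits. Aligned cubes of side $2^j$ correspond to address intervals, so at most $O(K^22^{j(d-1)})$ edges leave each such cube.

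**Routing.** For each edge, follow the two chains of aligned cubes from its end cells up to the smallest cube containing both. Choose an independent uniform cell in each cube. Connect the cell of each child cube to that of its parent by correcting the coordinates one at a time.

If the child has side $2^j$, this path visits a given cell with probability at most $d\,2^{-j(d-1)}$. Indeed, each of its $d$ legs can do so only if $d-1$ independent coordinates take prescribed values. The path is used only by edges leaving the child. Summing over the $2^d$ children at each level, a cell meets $O(K^2\log L)$ routes in expectation.

The routes are independent. By a Chernoff bound, with probability at least $1/2$ every cell meets $O(K^2\log L)$ routes; otherwise we resample. A route visits a cell $O(\log L)$ times. Introduce a variable for each visit and equate consecutive ones. Add the copies of $e$ and the partners, and pad with zero variables. This gives $W=\tilde O(1)$.

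Feasible points extend by construction. For an approximate assignment, errors are only added or halved along chains of $\tilde O(S)$ equations, and then multiplied once by $2^k$. Clipping moves each coordinate by $\tilde O(S)\delta$. The error bound follows. ∎

### A.2 Proof of Lemma 3.3

A $0$-valid function is affine on each run, and idle slots keep their contents. It therefore describes an execution of the operations in Table 2. Two opposite links at border $p$, in consecutive steps, force $X(p)=Y(p)$. We call this a *pin* at $p$. All links will occur in pins.

**Lists.** Erasing a slot and joining it to a neighbor copies the neighbor. In a sufficiently large window of constant size, we can thus keep a bounded list of affine functions and shift its members without changing their order. We can insert an arbitrary member, delete or duplicate a member, and equate neighbors. Label four consecutive central borders $0,1,2,3$. By shifting the list, we can pin neighbors at any of them.

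**Swapping.** Suppose neighbors $X,Y$ carry distinct tags $a,b\in\{0,1,2,3\}$, and only the values $X(a),Y(b)$ matter. Insert $Z$ between them, pinned to $X$ at $a$ and to $Y$ at $b$. Delete $X$ and $Y$, duplicate $Z$, and tag the copies $b,a$. The two tagged values have changed places.

To swap entire functions, duplicate them to $(X,X,Y,Y)$ with tags $(0,1,2,3)$. Four exchanges give the order $(2,3,0,1)$. Insert a function between the first two members, pinned to them at 2 and 3. It equals $Y$. The last two members likewise give $X$. Consequently we can pin any two members of a list.

**Arithmetic.** Fix a *ground* function $G$, and write $\hat X=X-G$. We represent a number $x$ by $X=G+x$.

To require that $\hat X$ be constant, introduce $V_1,V_2$ with

$$V_1(0)=X(0),\quad V_1(2)=G(2),\quad V_2(0)=G(0),\quad V_2(2)=X(2),$$

and pin $V_1$ to $V_2$ at 1. This says $\hat X(0)/2=\hat X(2)/2$.

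To require $\hat X+\hat Y=\hat Z$ for constants, introduce $V_1,V_2,V_3$ with

$$V_1(0)=G(0),\quad V_1(1)=X(1),\quad V_2(2)=G(2),\quad V_2(1)=Y(1),$$
$$V_3(2)=V_1(2),\qquad V_3(0)=V_2(0).$$

Then $\hat V_3(2)=2\hat X(1)$ and $\hat V_3(0)=2\hat Y(1)$. Pinning $V_3$ to $Z$ at 1 imposes the equation.

**The program.** Call a block of slots of sufficiently large constant size a *register*, with its content in the first slot. We have constant-size instructions on consecutive registers for erasure, equality, swapping, and the two tests above. A further instruction places $G$ and $X$ on either side of a border and makes a port from $G$ to $X$.

Give each cell column a group of $O(W)$ registers, one of which holds a ground. Equate the grounds of adjacent groups. Operands in one group or two adjacent groups can be brought together and returned by $O(W)$ instructions. Repeated operands are first copied.

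Process the cell rows in order, and the columns in parallel. For each cell, erase $W$ registers and require their differences from the ground to be constant. Impose the equations within the current row and with the preceding row, using separate rounds for even and odd pairs of adjacent columns. Then make the ports in order, always at the same border of the group. Registers are reused two rows later.

A cell has $O(W^3)$ distinct equations. Hence there are $O(LW)$ slots and $O(LW^4)$ steps. Padding with idle steps gives (c).

For (a), take $G=0$ and represent the variables by constants. Each auxiliary function is determined by a bounded number of interpolations within its own window, and is used only there. It is therefore bounded by an absolute constant on its sites. Unconstrained contents are set to zero.

For (b), read the content of a slot in each home frame by interpolating two of its sites. Every requirement of an operation, including preservation of idle contents, then holds up to $O(\delta)$ near that slot. The conclusion of an instruction is a fixed linear combination of boundedly many such requirements. It holds up to $O(\delta)$ on its window, and hence up to $O(P\delta)$ at all positions.

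Outside instructions, contents are only preserved, so errors add without further amplification. Any two copies of the ground, or of one variable, differ by $P^{O(1)}\delta$. Their differences are constant to the same accuracy and agree with the port gaps. This proves (b). ∎

### A.3 Proof of Proposition 3.4

For $\|u\|_\infty\le1$, define the *slack*

$$[u,z]=\sum_t(|z_t|-u_tz_t)\ge0.$$

It vanishes exactly when $u_t=\operatorname{sign}z_t$ for all nonzero $z_t$. If it is at most $\delta$, then $u_tz_t\ge-\delta$ wherever $|u_t|=1$.

**The certificate.** The two terms of $\varphi$ contribute to $B\varphi$ on disjoint sets, with magnitudes at most $1$ and $\lambda_2/(2q)$. They also contribute to $w$ on disjoint sets, with magnitudes at most $1/(4q\lambda_2)$ and $1$. Thus $u,v,w$ are bounded by 1. On $J\times J$ we have $u=(-1)^p$ and $w=(-1)^r$, and $v=1$ throughout rows $1,\dots,T-2$.

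Since $B$ and $D$ commute, summation by parts gives $\langle B\varphi,D\tau\rangle=-\lambda_2\langle w,B\tau\rangle$. Telescoping shows that the reset entries of $u$ contribute $-\lambda_1\langle v,\nabla\tau\rangle$. Therefore

$$F(\tau)-F_0=[u,D\tau-g]+\lambda_1[v,\nabla\tau]+\lambda_2[w,B\tau]. \tag{3}$$

**Part (a).** Between the two special sites, $\nabla\tau^0\ge H(N+1)-HN=H$, and elsewhere it is zero. In particular the last special value of $B\tau^0$ is negative, in agreement with $w$. Since $|\nabla f|\le2C$, the second slack in (3) vanishes at $\tau=\tau^0+f$.

On beams, $B\tau=0$. On triples partly in $\Omega$, the offset $Hw$ dominates $|Bf|\le4C$. Hence the third slack vanishes.

Finally, $D\tau-g=Df+\xi$. This is zero on ties other than ports. It is nonnegative at ports, where $u=1$. It has the sign of $u$ on pairs partly in $\Omega$, and it is zero elsewhere. Hence the first slack vanishes.

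**Part (b).** Put $f=\tau-\tau^0$, $\mathcal D=(-1)^pDf$ and $\mathcal B=(-1)^rBf$. By (3), $\mathcal B\ge-\delta/\lambda_2$ on beams and $\mathcal D\ge-\delta$ on ties other than ports. Port gaps are at least $\ell-\delta$.

On any rectangle of three positions and two rows inside $\Omega$, the identity $DB=BD$ reads

$$(-1)^r\big(\mathcal B(p,r)+\mathcal B(p,r-1)\big)+(-1)^p\big(\mathcal D(p-1,r)+2\mathcal D(p,r)+\mathcal D(p+1,r)\big)=0. \tag{4}$$

None of these ties is a contact. We apply (4) three times.

1. Take $p$ and $r$ odd. Five terms, each at least $-O(\delta)$, sum to zero, so each is $O(\delta)$. Since runs have even endpoints, this covers all ties within frames.
2. Take $r$ odd and $p$ arbitrary. The second bracket is now $O(\delta)$, so both beam terms are $O(\delta)$. This covers all beams.
3. Take $r$ even. The first bracket is $O(\delta)$, so the three ties are $O(\delta)$. This covers all ties between frames except contacts.

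Links have even $p$, so their gaps are at least $-\delta$. Thus $f$ is $O(\delta)$-valid. ∎

### A.4 Proof of Proposition 3.5

**The certificate.** For each filter $Q$, define

$$u_Q=\chi\prod_{Q'\ne Q}E_{Q'}^T\,\mathbf 1_{[\Lambda,N-1]}.$$

The spans of the filters sum to $\Lambda$. Hence $u_Q$ is supported on the valid rows of $Q$, is bounded by 1, and equals $\chi$ on $[\Lambda,N-1-\Lambda]$. This interval includes every row of $Q$ whose stencil meets the box.

All periods are odd, so $Q(\chi z)=|Q|\chi E_Qz$. It follows that $Q^Tu_Q=|Q|\psi$. Let $\lambda_{Q,i}$ be the weight of $Q$ in component $i$, or zero if $Q$ does not act on it. Balance gives $\sum_Q\lambda_{Q,i}Q^Tu_Q=\nu\psi$ for every $i$. Expanding the square in (2), we obtain

$$F(s)=\text{const}+\tfrac12\Big\|\sigma-\sum_is_i\Big\|_2^2+\sum_{i,Q}\lambda_{Q,i}[u_Q,Qs_i]. \tag{5}$$

**Geometry for $m\ge2$.** The margins in $[2,P-3]$ ensure that a stencil meeting $\Omega$ stays in the box and causes no carry between coordinates. Two sheets can meet only where all $p_j$ are borders of the form $\pi(a_j)$. Borders are empty in home frames, and different directions act in different steps except at ports. So sheets share only the four border sites of a port, and these belong to all $m$ sheets through its cell. Two facts follow.

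- If $t-1,t\in\Omega$, they form a tie of a sheet. For a port, $t$ is even.
- If $t-2T_i,t-T_i,t\in\Omega$, they form a beam of a sheet of direction $i$. Indeed, a site with odd $p_i$ can belong only to such a sheet, and that sheet then contains both of its neighbors.

**A solution attains the constant in (5).** Take the functions $f$ supplied by Lemma 3.3(a) for a solution of the grid system. Define $s$ as follows.

- At a site of only one sheet, of direction $i$, put $s_i=f$, put $s_{i'}=-f$ for $i'=1+(i\bmod m)$, and set the other components to zero.
- At a shared site, give each $s_i$ the value from its own sheet.
- Put $s_i=H\chi$ on the rest of the box and $s_i=0$ outside it.

The junction conditions give $\sum_is_i=\sigma$. We check that $\chi Qs_i\ge0$ for each filter acting on $s_i$.

A stencil disjoint from $\Omega$ averages nonnegative values of $\chi s_i$. A stencil partly in $\Omega$ includes the value $H=4C$ with weight at least $1/4$, and its other values are at least $-C$. Inside $\Omega$, we have $\nabla^2_{T_i}s_i=0$ by the second fact. Also $\nabla s_i=0$ except at ports, where it is nonnegative and $\chi=1$. Finally,

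$$\chi_t(\nabla^2s_i)_t=\chi_t(\nabla s_i)_t+\chi_{t-1}(\nabla s_i)_{t-1}\ge0.$$

Stencils missing the box give zero, so all slacks in (5) vanish.

**Decoding.** Let $s$ be an $\epsilon$-minimizer, and put $\eta=\sqrt\epsilon$. By (5), $\sum_is_i=\sigma+O(\eta)$. On $\Omega$, both $\chi\nabla s_i$ and $\chi\nabla^2_{T_i}s_i$ are at least $-O(\eta)$.

At a tie other than a port, $\nabla\sigma=0$. The $m$ numbers $\chi\nabla s_i$ then sum to $O(\eta)$, so each is $O(\eta)$. Each beam occurs in both rows of its frame. Its two second differences agree up to $O(\eta)$, while the corresponding signs of $\chi$ are opposite. Both are therefore $O(\eta)$.

Thus $s_i$ is $O(\eta)$-valid on every sheet of direction $i$. At a port, $\nabla\sigma=1$, so the $m$ gaps satisfy the junction conditions up to $O(\eta)$. By Lemma 3.3(b), the gaps in direction 1 satisfy the grid system up to $P^{O(1)}\eta$. A tolerance $\epsilon=(\delta/N)^{O(1)}$ suffices.

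**The case $m=1$.** Use one sheet carrying the grid equations themselves, placed as before. Let $\sigma=H\chi$ on the box outside $\Omega$, and zero elsewhere. Reset $u_\nabla=0$ on ties other than ports. Let $\langle a,x\rangle$ be the gap of a series $x$ at the port of $e$, so that $\|a\|_2^2=2$. For $\eta\in(0,1)$, set

$$y=\sigma+\sum_Q\lambda_{Q,1}Q^Tu_Q+\eta a.$$

Up to a constant, $F(\sigma+x)$ equals

$$\Phi(x)=\tfrac12\|x\|_2^2-\eta\langle a,x\rangle+V(x),$$

where $V(x)\ge0$ is the weighted sum of the slacks at $\sigma+x$.

Take $f$ from Lemma 3.3(a), extended by zero, and put $Z=C^2N$. The sign check above gives $V(\theta f)=0$ for $0\le\theta\le1$. Taking $\theta=\eta/Z$ shows that $\min\Phi\le-\eta^2/(2Z)$. For $\epsilon=\eta^2/(4Z)$, every $\epsilon$-minimizer therefore satisfies

$$\langle a,x\rangle\ge\frac{\eta}{4Z},\qquad V(x)\le\eta\langle a,x\rangle-\tfrac12\|x\|_2^2\le\eta^2.$$

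Slacks inside $\Omega$ are homogeneous in $x$. Hence those of $x/\langle a,x\rangle$ are $O(Z\eta)$. This bounds the ties other than ports directly, and bounds the beams by the preceding two-row argument. The port gaps are at least $-O(Z\eta)$, and the gap of $e$ is 1. Lemma 3.3(b), with $\eta=(\delta/N)^{O(1)}$, completes the decoding.

In all cases the data have $\tilde O(1)$ bits per entry and are produced by a constant number of passes over the series. ∎

### A.5 Proof of Theorem 4.1 and Corollary 4.2

In both parts of the theorem, statement 2 implies statement 1.

**Statement 1 implies statement 3.** First consider finding a nearly feasible point. Apply Lemma 3.2 with $d=2$ for the trend and $d=m+1$ for the seasonal problem. In the seasonal case, Proposition 3.5 completes the reduction.

For the trend, add a variable $e'$ with $e+e'=0$ to the planar equations, and apply Lemma 3.3. Prescribe the lower bounds $1$ for $e$, $-1$ for $e'$, and $0$ for the other variables. If the program is feasible, Proposition 3.4(a) gives $\min F=F_0$. Part (b) and Lemma 3.3(b) then decode every near-minimizer.

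In both cases $N=\tilde O(S)$, and the required precision is $\tilde O(1)$ bits.

To optimize, append the row $\mathbf c^T\mathbf x\le\theta$, clearing denominators. Place each new nonzero next to an existing leaf of its column. This at most doubles $S$ and increases $K$ by one. The decoded point can be checked directly, and the procedure succeeds whenever $\theta\ge\mathrm{opt}$. Bisection over multiples of $\epsilon/2$ uses $\tilde O(1)$ calls. Repetition controls the failure probability.

**Statement 3 implies statement 2.** Some minimizer lies in a box whose radius has $\tilde O(1)$ bits.

- For (1), normalize $\tau_0=0$. Comparison with zero gives $\|\nabla^2\tau\|_1\le\|g\|_1/\lambda_2$ and $|\tau_T-\tau_0|\le2\|g\|_1$. These bound all slopes.
- For (2), comparison with zero bounds each $\|\nabla s_i\|_1$ and the residual. Moving constants between components makes $s_{i,0}=0$ for $i\ge2$, which then bounds all entries.

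Represent absolute values by epigraph variables. For a squared residual, let $r_0\in[0,1]$ bound its suitably scaled absolute value. Introduce $r_1,\dots,r_k\in[0,1]$ with $r_{j+1}\ge|2r_j-1|$. The identity $r^2=r-\frac14+\frac14(2r-1)^2$ gives

$$r_0^2\le\sum_{j<k}4^{-j}\big(r_j-\tfrac14\big)+4^{-k}r_k^2,$$

with equality when the constraints are tight. Dropping the last term approximates the square within $4^{-k}$, so $k=\tilde O(1)$ suffices. After rescaling and clearing denominators, we have a box-constrained program with $\tilde O(1)$ nonzeros per sample. Solving it with $\tilde O(1)$ bits of precision gives an $\epsilon$-minimizer.

It remains to construct a dissection. Attach each row and its nonzeros to its sample. Connect two samples if they share a column. Their difference is an integer combination of 1 and the periods, with coefficients of magnitude at most 2. Hence this graph has bounded degree, and a ball of radius $\rho\ge1$ has $O(\rho^d)$ vertices.

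Consider the subgraph induced by $h$ samples, with $h$ large. Put $\kappa=C'h^{-1/d}\log h$ for a large constant $C'$. Grow a ball until its next layer has at most $\kappa$ times its size, remove the ball, and repeat. Each radius is $O(\log h/\kappa)$, so each ball has at most $h/3$ vertices. The process takes linear time and cuts $O(\kappa h)$ edges.

Group the balls into two sets, each of size between $h/3$ and $2h/3$. No row is split. Each cut edge accounts for $O(1)$ split columns, so $O(h^{1-1/d}\log h)$ columns are split. Recurse, splitting sets of bounded size arbitrarily, and use a balanced tree for the nonzeros of each sample. This is a $(1-1/d)$-dissection with $S=\tilde O(N)$ and $K=\tilde O(1)$. ∎

**Proof of the corollary.** For an $n\times n$ matrix, repeatedly halve the longer side. Halving an $a\times b$ block splits at most $\min(a,b)\le\sqrt{ab}$ rows and columns. This gives a $1/2$-dissection of size $n^2$, which is also an $m/(m+1)$-dissection.

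For $z$ nonzeros, take any balanced tree on them. Pad each leaf with blanks to a balanced subtree with $q=\lceil z^{1/m}\rceil$ leaves. A node containing $h\ge2$ nonzeros has $hq$ leaves, and it splits at most $h\le(hq)^{m/(m+1)}$ rows and columns. The size is $O(z^{1+1/m})$. ∎

### A.6 Proof of Theorem 4.3

**Part (a).** Order the $n=L^2$ cells along a path of adjacent cells. Each cell has an input and an output equal to twice the input, and each output equals the next input. Let $x$ be the first input, and add $x'$ with $x+x'=0$. The width is constant, so the construction of Section 3.4 has $N=\Theta(n)$.

Prescribe the lower bounds $\theta$ for $x$, $-\theta$ for $x'$, and $-1$ for the other ports. Let $g$ and $g'$ correspond to $\theta=0$ and $\theta=2^{-n}$. They differ in two entries and share the same $\tau^0$, whose entries are polynomially bounded.

Both systems have solutions in $[-1,1]$. By Proposition 3.4 and Lemma 3.3(b) with $\delta=0$, the last output port has gap $2^n\theta$ at every minimizer. Taking $t$ to be this port proves (a).

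**Part (b).** GADMM minimizes $f(\mathbf A\mathbf x)$, where $\mathbf x=\nabla\tau$ and the first block of $\mathbf A\mathbf x$ is $\nabla_T\tau$. It uses a step size $\rho$ and a stability matrix $\hat{\mathbf H}\succeq0$. Append $\hat{\mathbf H}^{1/2}$ to $\mathbf A$ to obtain $\tilde{\mathbf A}$, and extend $f$ by zero on the new block. The algorithm becomes ordinary ADMM, whose multiplier on that block stays zero.

Let $\Pi$ be the orthogonal projection onto the range of $\tilde{\mathbf A}$, and put $R_g=2\operatorname{prox}_{f/\rho}-I$. With $z_k=\tilde{\mathbf A}\mathbf x_k+\mathbf u_{k-1}/\rho$, the updates for $k\ge1$ are

$$\tilde{\mathbf A}\mathbf x_{k+1}=\Pi R_gz_k,\qquad z_{k+1}=\tfrac12\big(z_k+(2\Pi-I)R_gz_k\big).$$

Both $R_g$ and $2\Pi-I$ are nonexpansive. The soft-thresholding formula gives $\|R_gz-R_{g'}z\|_2\le2\Delta$, where $\Delta=\|g-g'\|_2=\sqrt2\cdot2^{-n}$. The two runs have the same $\mathbf x_1$ and $z_1$, so induction yields

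$$\|z_k-z_k'\|_2\le(k-1)\Delta,\qquad\|\mathbf A(\mathbf x_k-\mathbf x_k')\|_2\le k\Delta.$$

The last bound also holds for averages. For $k\le2^{n-2}$, the two estimates of $(\nabla_T\tau)_t$ differ by less than $1/2$, while the optimal values differ by 1. This proves (b), with $c$ chosen so that $cN\le n-2$.

**The converse.** We use the following theorem of Cook et al. [8]. Suppose an integer matrix has $n$ columns and all its subdeterminants have absolute value at most $\Delta$. If the programs with constraints $\mathbf A\mathbf x\le\mathbf b$ and $\mathbf A\mathbf x\le\mathbf b'$ and a common objective both have optima, then each optimum of the first is within $n\Delta\|\mathbf b-\mathbf b'\|_\infty$ of an optimum of the second, in the maximum norm.

Write each absolute value in (1) as $|r|=\min\{2a-r:\ a\ge r,\ a\ge0\}$. Apart from an additive constant, $g$ then enters only the right-hand side. There are at most $4N$ variables, and each row has bounded Euclidean norm. Hadamard's inequality gives $\Delta=2^{O(N)}$.

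If $\lambda_2=0$, there are at most $3N$ variables. The matrix is obtained from a transposed directed incidence matrix by appending signed unit columns and rows. It is totally unimodular, so $\Delta=1$. ∎
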